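# Bottleneck Secretary Problem and Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team that works in lockstep is as fast as its slowest member. Bateni, Hajiaghayi and Zadimoghaddam gave an $O(k)$-competitive secretary algorithm for this objective when any $k$ applicants make a team. We ask what happens when the team must also have the right skills.

If the team must be a basis of a matroid of rank $r$, we show that the optimal worst-case competitive ratio is $\Theta(r^2)$. More generally, suppose that a team of any size must reach a known skill target, and that the algorithm, unlike the offline optimum, may fall short by an $\varepsilon$ fraction. The optimal ratio is then $\Theta(1/\varepsilon^2)$ for monotone submodular skills and $\Theta(l^2/\varepsilon)$ for $l$ knapsack covering constraints. None of these bounds depends on the number $n$ of applicants. For monotone subadditive skills and $\varepsilon<1/2$, however, the ratio is $\Theta(n)$. Our algorithms run in polynomial time and only compare speeds. The lower bounds hold for all online algorithms.

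## 1 Introduction

In many selection problems one poor choice spoils all the good ones. An assembly line runs at the pace of its slowest station, and a broadcast tree has the bandwidth of its weakest link. Such objectives are hard to handle online, since a single irrevocable mistake can cost the entire payoff.

In the classic *secretary problem*, $n$ applicants arrive in uniformly random order, and each must be hired or rejected on the spot. Babaioff et al. [2] extended it to teams that are independent in a matroid. Bateni et al. [3] extended it to teams whose overlapping skills are measured by a submodular function. In their concluding section, the latter authors also consider hiring $k$ applicants so as to maximize the smallest individual value, and they give an $O(k)$-competitive algorithm. Skills play no role in that variant. We put the two ingredients together: *how well can one hire a qualified team whose speed is that of its slowest member?*

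Formally, each applicant $x$ in a pool $S$ of known size $n$ has a *speed* $v(x)\ge0$, revealed on arrival. A monotone *skill function* $f:2^S\to[0,1]$, with $f(\emptyset)=0$ and $f(S)=1$, can be queried on sets of applicants who have arrived. A function $g$ with a known target $K$ is brought to this form by taking $f=\min\{g/K,1\}$, which preserves submodularity and subadditivity. A team $T$ is *qualified* if $f(T)=1$. We set
$$v(T):=\min_{x\in T}v(x),\qquad \mathrm{OPT}:=\max\{v(T):f(T)=1\}.$$
In the *bottleneck secretary problem with tolerance* $\varepsilon\in[0,1)$, an algorithm that hires $T$ earns $v(T)$ if $f(T)\ge1-\varepsilon$, and nothing otherwise. It is *$c$-competitive* if it earns at least $\mathrm{OPT}/c$ in expectation on every instance. There is no separate limit on the size of $T$. In the *bottleneck matroid secretary problem* there is no tolerance, and $T$ must be a basis of a matroid of known rank $r$.

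**Background on bottleneck and submodular selection.** The closest earlier work, besides [3], concerns accepting exactly the $k$ best applicants on the basis of relative ranks. Vanderbei [14] showed that the optimal success probability is $1/(k+1)$ when $n=2k$; see also [4, 9]. This corresponds to a uniform matroid. We know of no earlier result on the bottleneck objective for other matroids or skill functions.

Much more is known when the payoff is a sum or a submodular function. The matroid secretary conjecture was recently proved, and Abdi et al. [1], who recount that development, obtain the optimal ratio $e$ for monotone submodular objectives on every matroid. Monotone subadditive objectives admit polylogarithmic ratios given unlimited computation [12], while feasible families that are not downward closed can force nearly linear ratios [11]. The algorithms in these works collect a share of the optimum on average. That gives no guarantee here, where all decisions must be right simultaneously.

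**Our results and techniques.** Lower bounds below are for the worst case over $n$, except in Theorem 4.

**Theorem 1.** *For monotone submodular skill functions and tolerance $0<\varepsilon<1$, there is a $1024/\varepsilon^2$-competitive algorithm. Every algorithm has ratio $\Omega(1/\varepsilon^2)$, even for a coverage function known in advance.*

The algorithm appears in Section 2. It draws a speed threshold from a small sample, with probabilities proportional to marginal skill. Such a threshold may still admit many slow applicants of little skill, and any one of them ruins the team. We therefore also reject a moving band just above the threshold. With constant probability, this band catches *every* slow applicant while discarding little skill.

**Theorem 2.** *The bottleneck matroid secretary problem has an $e(r+1)^2$-competitive algorithm. Every algorithm has ratio $\Omega(r^2)$ on some partition matroid of rank at most $r$, even if the matroid is known in advance.*

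Thus general matroids are harder than uniform ones by a factor of order $r$. Section 3 gives the algorithm.

**Theorem 3.** *For $l$ knapsack covering constraints and tolerance $0<\varepsilon<1$, the optimal competitive ratio is $\Theta(l^2/\varepsilon)$.*

Section 4 defines these constraints and proves the upper bound. The lower bounds of Theorems 1–3 come from a single construction in Section 5, which is the most involved part of the paper. The algorithm must first find a critical block of applicants among many decoys, and then cut that block at exactly the right place. We show that the costs of the two tasks multiply.

**Theorem 4.** *For monotone subadditive skill functions, $n\ge2$ applicants and tolerance $0\le\varepsilon<1/2$, the optimal competitive ratio lies between $n/2$ and $n+1$.*

We prove this in Section 6, and Section 7 treats several matroids or skill functions. Two routine reductions are deferred to the appendix.

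## 2 The bottleneck submodular secretary problem

Write $x\succ y$ if $x$ is faster than $y$, with ties broken by independent random keys. The symbol $\bot$ ranks below all applicants. For $A\subseteq S$ let $A_x:=\{y\in A:y\succ x\}$. A *top set* consists of the $j$ fastest applicants for some $j$. If $G$ is the smallest qualified top set, then $\mathrm{OPT}=v(G)$. For weights $w$ we write $w(A):=\sum_{x\in A}w(x)$.

### 2.1 Algorithm

We state the algorithm in a form that also serves Section 4. A *$p$-sample* $Q$ consists of the first $\mathrm{Bin}(n,p)$ arrivals. It contains each applicant independently with probability $p$, and given $Q$ the others arrive in uniformly random order.

A *weighting rule with budget $B$* assigns to each $x\in S$ a weight $w(x)\ge0$, computed from $x$ and $Q_x$ alone, such that $w(Q)\le B$ for every $Q$.

> **Algorithm 1** Bottleneck Secretary Algorithm
>
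> **Input:** A weighting rule with budget $B$, and parameters $0<p<1$ and $0<\lambda\le B$.
> **Output:** A team $T$.
>
> 1. Observe and reject a $p$-sample $Q$.
> 2. Choose a *pivot* $z$. Each $x\in Q$ is chosen with probability $w(x)/(2B)$, and $\bot$ with the remaining probability, which is at least $1/2$.
> 3. Let $b_1,\dots,b_{n'}$ be the remaining arrivals, where $n'=n-|Q|$. Hire $b_i$ if and only if $b_i\succ z$ and
> $$\sum_{j\le i:\ z\prec b_j\preceq b_i}w(b_j)>\lambda\,\frac{i}{n'}.\tag{1}$$

Linearizing a submodular function through marginals on a sample is a familiar device [6]. A budget that grows in proportion to time, analyzed by conditioning on the set of the first $i$ arrivals, is used for packing problems in [8]. Here that budget is spent on rejections.

### 2.2 Analysis

Fix a top set $G$. Call the pivot *accurate* if $z\notin G$ and the applicants outside $G$ who are faster than $z$ have total weight at most $\lambda/4$.

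**Lemma 5.** *Conditioned on any value of $Q\cap G$, the pivot is accurate with probability at least $p\lambda/(8B)$.*

*Proof.* Let $x_1\succ\dots\succ x_t$ be the applicants outside $G$, and let $W_i:=w(x_1)+\dots+w(x_i)$. Both $W_{i-1}$ and $w(x_i)$ are determined by $Q_{x_i}$, so they are independent of the event $x_i\in Q$. The probability in question is therefore at least
$$\mathbf E\left[\frac p{2B}\sum_{i:\,W_{i-1}\le\lambda/4}w(x_i)+\frac12\,\mathbf 1\{W_t\le\lambda/4\}\ \middle|\ Q\cap G\right].$$
If $W_t>\lambda/4$, the sum exceeds $\lambda/4$. Otherwise the second term equals $1/2\ge p\lambda/(8B)$. ∎

**Lemma 6.** *Conditioned on $Q$ and on an accurate pivot, with probability at least $1/2$ we have both $T\subseteq G$ and $w(G\setminus(Q\cup T))\le4\lambda$.*

*Proof.* We may assume $n'\ge1$. Let $X_i$ be the total weight of those among $b_1,\dots,b_i$ who are outside $G$ and faster than $z$. Accuracy gives $X_{n'}\le\lambda/4$. If some $b_i\notin G$ is hired, every term on the left of (1) is counted in $X_i$, and so $X_i/i>\lambda/n'$.

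Given $b_{i+1},\dots,b_{n'}$, the applicant $b_i$ is uniform among the other $i$. Hence $X_{n'}/n',\dots,X_2/2,X_1$ is a nonnegative martingale. Doob's maximal inequality yields $\Pr[T\not\subseteq G]\le1/4$.

Next, condition on the set $\{b_1,\dots,b_i\}$. Consider its members who are faster than $z$ and would be rejected if they came last. Their total weight is at most $\lambda i/n'$, because (1) fails for the fastest of them. Each comes last with probability $1/i$. So the expected weight rejected above $z$ is at most $\lambda/n'$ in step $i$, and at most $\lambda$ overall. All of $G$ lies above $z$, so Markov's inequality gives $\Pr[w(G\setminus(Q\cup T))>4\lambda]\le1/4$. ∎

*Proof of the upper bound in Theorem 1.* Use the weights
$$w(x):=f(Q_x\cup\{x\})-f(Q_x).$$
They telescope to $w(Q)=f(Q)\le1$, so we take $B=1$. Set $p=\varepsilon/4$ and $\lambda=\varepsilon/8$.

Let $G$ be the smallest qualified top set, and define $\mu(x):=f(S_x\cup\{x\})-f(S_x)$. Then $\mu(G)=1$. Submodularity gives $\mu(x)\le w(x)$. It also gives $f(T)\ge\mu(T)$ for every $T$, by adding the members of $T$ from fastest to slowest.

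Since $\mathbf E[\mu(Q\cap G)]=p$, we have $\mu(Q\cap G)\le\varepsilon/2$ with probability at least $1/2$. By Lemmas 5 and 6, this event and the conclusion of Lemma 6 hold together with probability at least
$$\frac12\cdot\frac{p\lambda}{8B}\cdot\frac12=\frac{\varepsilon^2}{1024}.$$
In that case $T\subseteq G$ and $f(T)\ge\mu(T)\ge1-\varepsilon/2-4\lambda=1-\varepsilon$, so the algorithm earns at least OPT. ∎

## 3 The bottleneck matroid secretary problem

Marginal ranks are zero or one, so the moving band is not needed for matroids. Call $x$ *improving* if $x\notin\operatorname{span}(Q_x)$. This test is standard in matroid sampling [7], and Soto [13] also draws a threshold from the optimal basis of a sample.

The algorithm rejects a $p$-sample $Q$ with $p=1/(r+1)$. The improving members of $Q$ are independent, so there are at most $r$ of them. The pivot $z$ is chosen uniformly from these members and $\bot$. A later applicant is hired if she is improving, is faster than $z$, and keeps the team independent.

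**Lemma 7.** *For every top set $G$, the team is a basis of $G$ with probability at least $1/(e(r+1)^2)$.*

*Proof.* Let $I:=\{x\in G:x\notin\operatorname{span}(S_x)\}$ be the greedy basis of $G$. The sample misses $I$ with probability at least $(1-p)^r\ge1/e$. Fix such a value of $Q\cap G$.

Let $y$ be the fastest applicant outside $G$ who is not spanned by $Q\cap G$, and let $y=\bot$ if there is none. If $y\ne\bot$, then $y$ is sampled with probability $p$. She is also improving, since $Q_y\subseteq\operatorname{span}(Q\cap G)$. In either case $z=y$ with probability at least $p/(r+1)$.

Suppose $z=y$. Applicants outside $G$ who are faster than $z$ are spanned by $Q\cap G$, so they are not improving. Thus $T\subseteq G$. Every member of $I$ is unsampled, improving and faster than $z$, so she is hired unless the team already spans her. Thus $T$ spans $G$. ∎

Taking the smallest spanning top set proves the upper bound in Theorem 2.

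The lemma also gives an oblivious guarantee. For a weight vector $\gamma$, consider the payoff $\sum_j\gamma_jv_j(T)$, where $v_j(T)$ is the $j$th largest speed in $T$, or zero if $|T|<j$. Bateni et al. [3] treat all non-increasing $\gamma$ at once on uniform matroids. Our algorithm is $e(r+1)^2$-competitive for all nonnegative $\gamma$ at once, on every matroid. To see this, apply Lemma 7, for each $j$, to the smallest top set of rank $j$.

## 4 Knapsack constraints

Here each applicant reveals contributions $c_1(x),\dots,c_l(x)\ge0$, and
$$f(T):=\min\{1,c_1(T),\dots,c_l(T)\}.$$
Applying Theorem 1 to the average of the truncated constraints would give $O(l^2/\varepsilon^2)$. We save a factor $1/\varepsilon$ with a weighting rule of smaller budget.

*Proof of the upper bound in Theorem 3.* Say that constraint $j$ is *open at* $x$ if $c_j(Q_x)\le\varepsilon/2$, and put
$$w(x):=\sum_{j\text{ open at }x}\min\{c_j(x),\varepsilon\}.$$
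Among the members of $Q$ at which $j$ is open, all but the slowest together contribute at most $\varepsilon/2$ to $c_j$. Constraint $j$ therefore adds at most $3\varepsilon/2$ to $w(Q)$. Run Algorithm 1 with $B=2l\varepsilon$, $p=\varepsilon/(4l)$ and $\lambda=\varepsilon/8$.

Let $G$ be the smallest qualified top set, let $U:=G\setminus(Q\cup T)$, and define
$$\mu_j(x):=\min\{1,c_j(S_x\cup\{x\})\}-\min\{1,c_j(S_x)\}.$$
Then $0\le\mu_j\le c_j$ and $\mu_j(G)=1$. By Markov's inequality and Lemmas 5 and 6, with probability at least $p\lambda/(32B)=\varepsilon/(2048\,l^2)$ we have
$$\sum_j\mu_j(Q\cap G)\le\varepsilon/2,\qquad T\subseteq G,\qquad w(U)\le\varepsilon/2.$$

Assume this, and take $x\in U$ with $\mu_j(x)>0$. Then $c_j(S_x)<1$, so $\mu_j$ and $c_j$ agree on $S_x$. Hence $c_j(Q_x)\le\mu_j(Q\cap G)\le\varepsilon/2$, and $j$ is open at $x$. It follows that $\min\{c_j(x),\varepsilon\}\le w(x)<\varepsilon$, which forces $\mu_j(x)\le c_j(x)\le w(x)$.

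Thus $\mu_j(U)\le\varepsilon/2$, and $c_j(T)\ge\mu_j(T)\ge1-\varepsilon$ for every $j$. ∎

## 5 Hardness results

A *ranked instance* specifies the skills and the order $\succ$, but no numerical speeds. An algorithm *succeeds* on it if it hires a qualified subset of the smallest qualified top set. An algorithm is *ordinal* if it uses speeds only through comparisons. The next lemma, proved in the appendix, is the Ramsey argument of [10, 5].

**Lemma 8.** *Consider a distribution over finitely many ranked instances on $n$ applicants, in each of which $f(T)\ge1-\varepsilon$ implies $f(T)=1$. If every ordinal algorithm succeeds with probability at most $\delta$, then no algorithm has competitive ratio below $1/\delta$.*

In our hard instances the applicants are partitioned into *departments*. A team is qualified if it has at least $q$ members from every department.

**Theorem 9.** *For all integers $l,q\ge1$, there is a distribution over ranked instances with at most $l$ departments and quota $q$ on which every ordinal algorithm succeeds with probability $O(1/(l^2q))$. This remains true, with a larger pool, if the partition is fixed and known in advance.*

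Together with Lemma 8, this gives all three lower bounds. Let $k:=\lceil1/\varepsilon\rceil-1$, so that $1/(2\varepsilon)\le k<1/\varepsilon$.

- For Theorem 1, take $l=k$ and $q=1$, and let $f(T)$ be the fraction of departments represented in $T$.
- For Theorem 2, take $l=r$ and $q=1$. The qualified teams are the spanning sets of a partition matroid.
- For Theorem 3, take $q=k$, and let each applicant contribute $1/k$ to the constraint of her department. Repeat a constraint if there are fewer than $l$.

We prove the first assertion of Theorem 9 here, and the second in the appendix. All implied constants are absolute.

### 5.1 The hard instance

Let $m$ be the largest power of two with $2m-1\le l$, so $m>l/4$. Put $R:=mq$. We form *blocks* of applicants, and different blocks use different departments.

- The *critical block* has $m$ departments with $q$ members each.
- For each $h\in\{1,2,4,\dots\}$ there are $L_h:=\lfloor m/(16h^2)\rfloor$ *decoy blocks of width $h$*. Each has $h$ departments with $3R/(4h)$ members each. This number is an integer whenever $L_h\ge1$.

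There are at most $m+\sum_h m/(16h)<2m$ departments, hence at most $l$. The different widths make it hard to recognize the critical block as a long run of applicants from distinct departments.

Every department also has $q$ *reserves*, who belong to no block. Each member of the critical block is *paired* with a distinct reserve of her department, and is labeled *good* or *bad* by an independent fair coin. Reserves paired with good members are *slow*. All other reserves are *fast*.

The ranking lists the fast reserves, then the blocks in uniformly random order, and then the slow reserves. In the critical block, good members precede bad ones. All remaining comparisons are decided by independent uniform keys. Departments and applicants receive uniformly random names.

Suppose that some member is good. Then the smallest qualified top set ends with the slowest good member, and it contains exactly $q$ applicants from each critical department. To succeed, the algorithm must hire every good member and nobody who is slower than all of them.

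We generate the arrival order from independent uniform times in $[0,1]$. For each arrival, the algorithm is told the time, the department, the rank among earlier arrivals, and the *group*: fast reserve, slow reserve, or the position of the applicant's block. This information can only help. Since the input distribution is fixed, we may take the algorithm to be deterministic.

List the members of the critical block in order of arrival, and let $N$ be the index of the first good one, or $\infty$ if there is none. Then $\Pr[N=a]=2^{-a}$ for $1\le a\le R$. When $N<R$, define the following.

- $\tau$ is the arrival time of member $N+1$.
- A pair is *touched* if one of its two applicants arrives at or before $\tau$, and $D$ is the number of touched pairs.
- $\mathcal E$ is the event that someone is hired strictly before $\tau$, and the slowest such hire belongs to the critical block.

Success implies $\mathcal E$, since member $N$ must be hired.

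### 5.2 Cutting the critical block

On the event $N<R$, let $\mathcal F$ record the names, the order of the blocks, and the keys outside the critical block. Let it also record the identities and times of all arrivals up to $\tau$, and the labels and relative order of the members of touched pairs. Both $D$ and $\mathcal E$ are determined by $\mathcal F$. Given $\mathcal F$, the untouched pairs have independent fair labels and independent uniform arrival times in $(\tau,1]$.

**Lemma 10.** *On the event $N<R$, we have $\Pr[\text{success}\mid\mathcal F]=O(D^2/R)$.*

*Proof.* Condition further on all arrival times. Number the touched pairs $1,\dots,D$, and number the others $D+1,\dots,R$ in the order in which their block members arrive. Call pair $i>D$ *exposed* if its reserve arrives before its member.

Let $s_i$ be the probability that the algorithm is correct on members $D+1,\dots,i$, hiring the good ones and rejecting the bad ones. Thus $s_D=1$, and the success probability is at most $s_R$. Let $g_i$ and $b_i$ count the good and bad members among $1,\dots,i$, and let $d_i:=g_i-b_i$.

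Suppose that pair $i+1$ is not exposed. Condition on the labels of all other pairs and on the relative order of members $1,\dots,i$. This determines everything seen before member $i+1$ arrives. With probability $1/(2(g_i+1))$, she is good and slower than the $g_i$ good members. With probability $1/(2(b_i+1))$, she is bad and faster than the $b_i$ bad members. These two outcomes look the same, so the algorithm errs in one of them. With $u:=i+2$, its error probability is at least
$$\frac1{2\max\{g_i,b_i\}+2}=\frac1{u+|d_i|}\ge\frac1u-\frac{|d_i|}{u^2}\ge\frac1u-u^{-5/4}-d_i^4\,u^{-17/4}.$$
The last step uses $|d|\le u^{3/4}+d^4u^{-9/4}$.

Now $|d_D|\le D\le u$, and $d_i-d_D$ is a sum of at most $u$ independent signs. Hence $\mathbf E[d_i^4]\le8(D^4+3u^2)\le32D^2u^2$, and
$$s_{i+1}\le\left(1-u^{-1}+u^{-5/4}\right)s_i+32D^2u^{-9/4}.$$
For $y_i:=(i+1)s_i$ this gives
$$y_{i+1}\le(1+2u^{-5/4})\,y_i+32D^2u^{-5/4}.$$
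If pair $i+1$ is exposed, we use only $s_{i+1}\le s_i$, that is, $y_{i+1}\le(1+\frac1{i+1})y_i$. Since $y_D=D+1$ and $\sum_u u^{-5/4}$ converges,
$$s_R\le O(D^2/R)\prod_{i\text{ exposed}}\left(1+\frac1i\right).\tag{2}$$

It remains to average over the arrival times. Let $R':=R-D$. If $R'=0$, the product is empty. Otherwise fix $1\le j_1<\dots<j_t\le R'$. Insert the reserves of pairs $D+j_1,\dots,D+j_t$, one at a time, into the arrival order of the $R'$ untouched members. This shows that all these pairs are exposed with probability
$$\prod_{k=1}^t\frac{j_k+k-1}{R'+k}\le\prod_{k=1}^t\frac{2j_k}{R'}.$$
Expanding the product in (2) and using $1/(D+j)\le1/j$, we find that its expectation is at most $(1+2/R')^{R'}\le e^2$. ∎

### 5.3 Finding the critical block

**Lemma 11.** *For $1\le a<R$, we have $\mathbf E[D^2\mathbf 1_{\mathcal E}\mid N=a]=O\big(a^7(4/3)^a/m\big)$.*

*Proof.* Condition on $N=a$ throughout. Labels are independent of arrival times, so $\tau$ is distributed as the $(a+1)$st smallest of $R$ uniform points. Its density is
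$$\varphi(\tau)=R\binom{R-1}{a}\tau^a(1-\tau)^{R-1-a},$$
and $\mathbf E[(R\tau)^j]=O(a^j)$ for $j\le3$.

Let $Z$ count the reserves of critical departments who arrive before $\tau$. Given $\tau$, it has distribution $\mathrm{Bin}(R,\tau)$. We have $D\le\bar D:=a+1+Z$, and
$$\mathbf E[\bar D^2\mid\tau]=O((a+R\tau)^2),\qquad\mathbf E[\bar D^2]=O(a^2).\tag{3}$$

Let $h$ be the power of two with $a^2\le h<2a^2$. If $L_h=0$, then $m<64a^4$ and the lemma follows from (3). So assume $L_h\ge1$. This implies $R\ge16$ and $qa\le R/16$.

Call a block *plausible* if

1. exactly $a$ of its members arrive strictly before $\tau$;
2. the last of these to arrive is the fastest of them;
3. they belong to distinct departments; and
4. no reserve of these departments arrives before $\tau$.

*The critical block is rarely implausible.* It always satisfies conditions 1 and 2. Its first $a$ members form a uniformly random subset, independent of $\tau$ and of the reserves' times. So condition 3 fails with probability at most $a^2/m$, independently of $\bar D$.

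Condition 4 concerns at most $qa$ reserves. Given $\tau$, each of them arrives before $\tau$ with probability $\tau$, and conditioning on this raises $Z$ by at most one. The outcomes in which the critical block is implausible therefore contribute to $\mathbf E[\bar D^2]$ at most
$$O(a^4/m)+O\big(\mathbf E[qa\tau(a+R\tau)^2]\big)=O(a^4/m).\tag{4}$$

*Plausible blocks are indistinguishable.* Suppose that the critical block is plausible, and let $Y$ be the number of plausible decoys. Condition on $\tau$, the labels, the set of applicants who arrive before $\tau$, and the set of plausible blocks. Condition also on the positions of all other blocks, and on the times, keys and department names of the arrivals before $\tau$ outside plausible blocks. This fixes $\bar D$ and $Y$.

Define the *record* of a plausible block to be the times, relative speeds and department names of its $a$ arrivals, listed in order of arrival. For every plausible block, critical or not, the times are $a$ sorted uniform points of $[0,\tau]$, and the relative speeds are uniform subject to condition 2. All these are independent. By conditions 3 and 4, the $a(Y+1)$ departments involved have no other arrivals. Their names thus form an independent, uniformly random list of distinct names not seen elsewhere.

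The records are therefore exchangeable. They are also independent of the order of the plausible blocks, which is uniform. What the algorithm sees before $\tau$ is determined by the conditioning and by which record occupies which position. Given this view, the critical block is equally likely to be in each of the $Y+1$ positions. The view determines the position of the slowest hire, so $\mathcal E$ has conditional probability at most $1/(Y+1)$.

*There are many plausible decoys.* Given $\tau$, the decoys of width $h$ are plausible independently of one another and of the critical departments. Each is plausible with probability
$$\pi(\tau)=\frac1a\binom ha\left(\frac{3R\tau}{4h}\right)^a(1-\tau)^{3R/4-a+qa}\ \ge\ \frac1{2a}\cdot\frac{(3R\tau/4)^a}{a!}(1-\tau)^{3R/4-a+qa},$$
where the inequality uses $h\ge a^2$. For $X\sim\mathrm{Bin}(L,\pi)$ we have $\mathbf E[1/(X+1)]\le1/((L+1)\pi)$. Hence
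$$\mathbf E\left[\frac1{Y+1}\ \middle|\ \tau\right]\le\frac{64a^4}{m\,\pi(\tau)}.$$
Since $1+qa\le R/8$, we also have
$$\frac{\varphi(\tau)}{\pi(\tau)}\le2a(4/3)^aR\,(1-\tau)^{R/4-1-qa}\le2a(4/3)^aR\,e^{-R\tau/8}.$$
Given $\tau$, the variables $\bar D$ and $Y$ are independent. By (3), the outcomes in which the critical block is plausible thus contribute to $\mathbf E[\bar D^2\mathbf 1_{\mathcal E}]$ at most
$$O\!\left(\frac{a^5(4/3)^a}{m}\right)\int_0^1(a+R\tau)^2\,R\,e^{-R\tau/8}\,d\tau=O\!\left(\frac{a^7(4/3)^a}{m}\right).$$
Adding (4) proves the lemma. ∎

*Proof of the first assertion of Theorem 9.* By Lemmas 10 and 11,
$$\Pr[\text{success}]\le2^{-(R-1)}+O\!\left(\frac1{mR}\right)\sum_{a\ge1}a^7(2/3)^a=O\!\left(\frac1{mR}\right),$$
where we used $m\le R$ to absorb the first term. Finally, $mR=m^2q>l^2q/16$. ∎

## 6 The bottleneck subadditive secretary problem

This section proves Theorem 4.

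### 6.1 Hardness result

Rank the applicants uniformly at random, and choose $j$ uniformly from $\{1,\dots,n-1\}$. The applicants of ranks $j$ and $j+1$ form a hidden pair. Let $f(T)=1$ if $T$ contains the pair, and $f(T)=1/2$ for every other nonempty $T$. This function is monotone and subadditive. Since $\varepsilon<1/2$, Lemma 8 applies, and it suffices to show that a deterministic ordinal algorithm succeeds with probability at most $2/n$.

Consider the *null run*, in which the oracle answers $1/2$ on every nonempty set. It does not depend on $j$, and it agrees with the real run until the second member of the pair arrives, say in step $t$. If the algorithm succeeds, its slowest hire before step $t$ is the other member of the pair. So the number of values of $j$ on which it succeeds is at most the number of steps $t\ge2$ in which the arrival is adjacent, in the full ranking, to the slowest earlier hire of the null run.

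The relative order of the first $t-1$ arrivals determines that hire, if there is one. The next arrival is adjacent to her with probability $2/t$. No later arrival separates them with probability $\prod_{i=t+1}^n(1-1/i)=t/n$. The expected number of such steps is thus at most $2(n-1)/n$, and averaging over $j$ gives the bound $2/n$.

### 6.2 Algorithm

With probability $1/(n+1)$, hire everybody. Otherwise reject the first applicant and hire exactly those who are faster. Every top set is hired with probability $1/(n+1)$, so this algorithm is $(n+1)$-competitive for every monotone $f$. ∎

## 7 Conclusions and further results

For a single skill requirement and tolerance $0<\varepsilon<1/2$, we have shown that the bottleneck objective has ratio $\Theta(1/\varepsilon)$, $\Theta(1/\varepsilon^2)$ or $\Theta(n)$ according to whether skills are additive, monotone submodular or monotone subadditive.

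The tolerance can be removed for an integer-valued monotone submodular function with integer target $k$. Run Algorithm 1 with $\varepsilon=1/(2k)$, and skip any selected applicant who does not increase $f$ on the current team. By submodularity, skipping does not change the final value of $f$. This meets the target exactly, with at most $k$ hires and ratio $O(k^2)$.

With $l$ monotone submodular requirements, each to be met with tolerance $\varepsilon>0$, the ratio is $\Theta(l^2/\varepsilon^2)$. For the upper bound, apply Theorem 1 to their average with tolerance $\varepsilon/l$. For the lower bound, apply Theorem 9 with quota one and at most $l(\lceil1/\varepsilon\rceil-1)$ departments, and give each requirement fewer than $1/\varepsilon$ of them.

Theorem 2, on the other hand, does not extend to common bases of two matroids.

**Proposition 12.** *For even $r$, hiring a perfect matching of a known bipartite graph on $2r$ vertices under the bottleneck objective can require ratio at least $(4/3)^{r/2}$.*

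*Proof.* Take $r/2$ disjoint four-cycles. In each, independently, one uniformly random edge has speed $0$ and the others have speed $1$, so $\mathrm{OPT}=1$. Consider the first edge of a cycle to arrive. Independently of the past, it is opposite the zero edge with probability $1/4$ and must be rejected, or adjacent to it with probability $1/2$ and must be hired. These cases look the same. Hence the algorithm is right on all cycles with probability at most $(3/4)^{r/2}$. ∎

We leave open whether Theorem 1 can be achieved, for real-valued functions, with a team not much larger than the optimal one.

## A Omitted proofs

*Proof of Lemma 8.* Fix a $c$-competitive algorithm and an integer $M\ge2$. We use speeds from $V:=\{M,M^2,M^3,\dots\}$.

The conditional probability of hiring in step $i$ depends on the set of $i$ speeds seen so far, and on further data with finitely many possible values: the identities, skills and relative order of the arrivals, and the earlier decisions. Color each $i$-subset of $V$ by the list of these probabilities, rounded down to multiples of $1/M$. There are finitely many colors. Applying the infinite Ramsey theorem for $i=1,\dots,n$ gives an infinite $V'\subseteq V$ in which all subsets of each size $i\le n$ have one color.

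These colors define an ordinal algorithm. Assign $n$ distinct speeds from $V'$ to each ranked instance, in accordance with its ranking. The two algorithms can be coupled to agree except with probability $n/M$, so the given algorithm succeeds with probability at most $\delta+n/M$.

It earns OPT when it succeeds. Otherwise its team is unqualified or contains someone slower than OPT, and it earns at most $\mathrm{OPT}/M$. Dividing by OPT on each instance and averaging gives $1/c\le\delta+(n+1)/M$. Let $M\to\infty$. ∎

*Proof of the second assertion of Theorem 9.* Let $n$ be the size of the instance in Section 5.1, and let $\delta$ be the bound proved for it. Fix a partition with the same number of departments and $K\ge n$ elements in each. Place the applicants of the random instance on uniformly random distinct elements of their departments. The other elements are *fillers*, ranked last in random order. The smallest qualified top set is unchanged.

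Let $\mathcal A$ be an ordinal algorithm for this padded instance, and put $\eta:=\delta/n$, where we may assume $\delta<1$. We simulate $\mathcal A$ on the original instance. Generate $K$ fillers per department with independent uniform times and keys. Present each arrival, real or filler, as a uniformly random unused element of its department. Follow the decisions of $\mathcal A$ until time $1-\eta$, and stop early if a department runs out of elements.

Condition on the original instance, and let $n_j\le n$ be its number of applicants in department $j$. Up to time $1-\eta$, the simulation differs from the padded instance only in the number of fillers that arrive in each department. This number is $\mathrm{Bin}(K,1-\eta)$ rather than $\mathrm{Bin}(K-n_j,1-\eta)$. The total variation distance between the two experiments therefore tends to zero as $K\to\infty$, uniformly in $\mathcal A$. Choose $K$ so that it is at most $\delta$.

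All real applicants arrive by time $1-\eta$, except with probability at most $n\eta=\delta$. The simulation succeeds with probability at most $\delta$, so $\mathcal A$ succeeds with probability at most $3\delta$. ∎
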